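# Exact Principal Directions: A Short Proof by Two-Sided Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahn, Oh, and Choi showed that the minimizers of the *integrated-squared-error* (ISE), a weighted sum of nested reconstruction errors, give the principal directions of a data matrix in their correct order. The simplest proof we know of applies the Eckart–Young theorem, with its equality case, to each term of the sum. In this paper we give a direct proof. Gram–Schmidt orthogonalization of either factor cannot increase the ISE. Applied to both factors of a minimizer, it yields two expressions for each rank-one term, and the eigenvector equation follows in one line. The proof uses no derivatives, no singular value decomposition (SVD), and no low-rank approximation theorem. Repeated and zero eigenvalues need no separate treatment.

*Key words:* Eckart–Young theorem, Gram–Schmidt orthogonalization, Integrated-squared-error, Nested low-rank approximation, PCA

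## 1 Introduction

Principal component analysis (PCA) describes a data matrix $X$ by the leading eigenvectors of $XX^T$. A least squares fit $X\approx AS$ recovers only their span, because the factors can be mixed without changing their product. Ahn, Oh, and Choi [1] removed this ambiguity by adding up the errors made with the first factor, the first two factors, and so on. Their main theorem identifies the minimizers of this sum with the ordered eigenvectors. Losses of the same form have since been studied for autoencoders, operator SVD, and model compression [6, 8, 9, 11, 13].

In this paper we prove that theorem from one application of Pythagoras' theorem, which we use once for the columns of $A$ and once for the rows of $S$. The argument never has to solve the approximation problem at a single rank. Nesting isolates each rank-one term, and transposition then shows that the term consists of eigenvectors.

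Sec. 2 reviews the earlier proofs, and Sec. 3 states the theorem. Sec. 4 compares the arguments and recovers the Eckart–Young inequality and the SVD as by-products. Sec. 5 concludes. The complete proof is in the Appendix.

## 2 Low-Rank Approximation and Nested Losses

Throughout, $X\in\mathbb{R}^{m\times N}$ is arbitrary, $\|\cdot\|$ is the Frobenius norm, and $\lambda_1\ge\cdots\ge\lambda_m\ge0$ are the eigenvalues of $XX^T$, listed with multiplicity. The Eckart–Young theorem [4], which goes back to Schmidt (see [10]), states that

$$\|X-B\|^2\ \ge\ \sum_{j>k}\lambda_j\qquad\text{whenever }\operatorname{rank}B\le k. \tag{1}$$

The SVD of $X$ truncated to $k$ terms gives equality, and no other $B$ does if $\lambda_k>\lambda_{k+1}$. We quote this result only for comparison.

The proof in [1] starts from the assertion that a minimizer of the sum minimizes every term. It continues by induction, using the SVD and the stationarity equations of each term. Rippel et al. [8] build on the known solution of each truncated problem. Oftadeh et al. [6] determine all critical points of an autoencoder version of the loss.

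The simplest earlier argument we know is that of Ryu et al. [9, Theorem 3.3], which also appears in [11, 13]. The truncations of one SVD attain all the bounds (1) at once, so every minimizer attains them all. Uniqueness identifies its partial sums, and subtracting consecutive partial sums identifies its terms. This deduction is brief because the work is done by (1) and its equality case. All three papers state the result for distinct leading singular values.

## 3 Minimizers of the Integrated-Squared-Error

Fix $1\le n\le\min(m,N)$, so that $XX^T$ and $X^TX$ both have $n$ orthonormal eigenvectors. We call $\varphi_1,\dots,\varphi_n$ *principal directions* if they are orthonormal and $XX^T\varphi_k=\lambda_k\varphi_k$ for each $k$.

**Definition 1 (Integrated-Squared-Error [1])** *Let $c_1,\dots,c_n>0$. For $A\in\mathbb{R}^{m\times n}$ with columns $a_k$ and $S\in\mathbb{R}^{n\times N}$ with rows $s_k^T$, put*

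$$\mathcal J(A,S)=\sum_{k=1}^n c_k\,\|X-AI_kS\|^2. \tag{2}$$

*Here $I_k$ is the $n\times n$ diagonal matrix with $k$ ones followed by zeros, so that $AI_kS=a_1s_1^T+\cdots+a_ks_k^T$.*

**Theorem 1 (Main Theorem)** *The function $\mathcal J$ attains its minimum. A pair $(A,S)$ is a minimizer if and only if, for some principal directions $\varphi_1,\dots,\varphi_n$,*

$$a_ks_k^T=\varphi_k\varphi_k^TX,\qquad k=1,\dots,n. \tag{3}$$

*If $\lambda_n>0$, the vectors $\xi_k=X^T\varphi_k/\sqrt{\lambda_k}$ are orthonormal eigenvectors of $X^TX$ with eigenvalues $\lambda_k$. In that case $(A,S)$ is a minimizer if and only if, for some principal directions,*

$$\frac{a_k}{\|a_k\|}=\varphi_k,\qquad \frac{s_k}{\|s_k\|}=\xi_k,\qquad \|a_k\|\,\|s_k\|=\sqrt{\lambda_k},\qquad k=1,\dots,n. \tag{4}$$

The proof is given in the Appendix.

**Remarks**

- Condition (4) is the main theorem of [1], with two requirements made explicit: the product of the lengths, and the pairing of $\xi_k$ with $\varphi_k$. Both occur in the proof in [1] but not in its statement, and the "if" direction is false without them. For $X=[1,\,-1]$ and $n=1$ the minimum is $0$. The pairs $(A,S)=(2,X)$ and $(-1,X)$ both consist of eigenvectors, yet neither attains it.
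- No gap between eigenvalues is assumed. When eigenvalues coincide, every choice of principal directions gives minimizers, and there are no others.
- Condition (3) also covers $\operatorname{rank}X<n$. If $\lambda_k=0$, it says that $a_ks_k^T=0$, so the two factors cannot both be normalized.

## 4 Link with the Eckart–Young Theorem and the SVD

### 4.1 Comparison of Proofs

Written out in full with a standard proof of (1), the argument of [9] has five parts:

1. Construct the SVD.
2. Replace an approximation by an orthogonal projection $PX$.
3. Prove Ky Fan's inequality [5], $\operatorname{tr}(PXX^T)\le\lambda_1+\cdots+\lambda_k$, for every orthogonal projection $P$ of rank $k$.
4. Determine when equality holds.
5. Subtract consecutive approximations.

Weyl's singular value inequalities can replace parts 2 and 3 (see [10]). Repeated eigenvalues call for a further argument, since the best approximations are then not unique.

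Our proof keeps the two easy parts, 2 and 5. In place of all the rest it has the existence of a minimum on a compact set, the one-line computation (9), and the fact that $k$ entries of a list sum to at most its $k$ largest entries. Arbitrary subspaces are never compared with eigenspaces.

Several ingredients are borrowed. The reduction to an orthonormal factor is classical (see, e.g., [7]), and part 5 is as in [9]. Showing first that an optimum consists of eigenvectors, and then comparing sums of eigenvalues, is the plan of the critical point analyses in [2, 6] and [12, Appendix F]. Working alternately on left and right systems of vectors is familiar from Bauer's bi-iteration [3]. The step we have not found elsewhere is to orthogonalize both factors of an ISE minimizer and compare the results, as in (7)–(9).

### 4.2 By-Products

The proof shows that the minimum of $\mathcal J$ is $\sum_k c_k\sum_{j>k}\lambda_j$. Write any $B$ of rank at most $n$ as $AS$, and apply this lower bound to $\mathcal J(A,S)$ with $c_n=1$ and $c_1,\dots,c_{n-1}\to0$. The result is (1) for $k=n$.

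Steps 1 and 2 of the proof use no spectral theory, and they produce the SVD. Suppose $m\le N$, transposing if necessary, and take $n=m$. Then $\sum_k q_kq_k^T$ is the identity, and (7) and (8) give

$$X=\sum_{k=1}^m q_kq_k^TX=\sum_{k=1}^m (q_k^TXp_k)\,q_kp_k^T .$$

Up to signs and ordering, this is an SVD. Thus the argument even supplies the existence of principal directions, which the theorem presupposes and Step 3 uses.

## 5 Conclusions

We have characterized all minimizers of the ISE, for every data matrix and all positive weights. Two properties of the loss suffice: orthogonalizing a factor increases none of its terms, and transposition leaves it unchanged. The Eckart–Young inequality and the SVD, on which the earlier short proof rests, follow from the same argument.

## Appendix: Proof of Main Theorem

Call $Q=[q_1\ \cdots\ q_n]\in\mathbb{R}^{m\times n}$ a *frame* if its columns are orthonormal. Then $P_k=QI_kQ^T$ is the orthogonal projection onto $V_k=\operatorname{span}(q_1,\dots,q_k)$. Put

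$$F(Q)=\mathcal J(Q,Q^TX)=\sum_{k=1}^n c_k\|X-P_kX\|^2=\sum_{k=1}^n c_k\Big(\|X\|^2-\sum_{i\le k}q_i^TXX^Tq_i\Big). \tag{5}$$

**Lemma 1 (Orthogonalization)** *For every $(A,S)$ there is a frame $Q$ such that*

$$\mathcal J(A,S)=F(Q)+\sum_{k=1}^n c_k\,\|P_kX-AI_kS\|^2. \tag{6}$$

*Proof.* Gram–Schmidt gives a frame with $a_k\in V_k$ for all $k$. (If $a_k$ lies in the span of $q_1,\dots,q_{k-1}$, take for $q_k$ any unit vector orthogonal to them.) The columns of $X-P_kX$ are orthogonal to $V_k$, and those of $P_kX-AI_kS$ lie in $V_k$. These two matrices sum to $X-AI_kS$, so Pythagoras' theorem gives (6). ∎

**Proof of Main Theorem.**

*Step 1: Columns.* The continuous function $F$ attains a minimum on the compact set of frames. By (5) and (6), this value is also the minimum of $\mathcal J$.

Let $(A,S)$ be any minimizer of $\mathcal J$, and take $Q$ from Lemma 1. The last sum in (6) must vanish, so $F(Q)=\min\mathcal J$ and $AI_kS=P_kX$ for every $k$. Subtracting consecutive equations gives

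$$a_ks_k^T=q_kq_k^TX,\qquad k=1,\dots,n. \tag{7}$$

*Step 2: Rows.* Since $\|X-AI_kS\|=\|X^T-S^TI_kA^T\|$, the pair $(S^T,A^T)$ is a minimizer for the data $X^T$. Step 1 therefore gives orthonormal $p_1,\dots,p_n\in\mathbb{R}^N$ with $s_ka_k^T=p_kp_k^TX^T$, that is,

$$a_ks_k^T=Xp_kp_k^T,\qquad k=1,\dots,n. \tag{8}$$

Hence $q_kq_k^TX=Xp_kp_k^T$. Using this equality twice, we obtain

$$XX^Tq_k=X\,(q_kq_k^TX)^Tq_k=Xp_kp_k^T\,X^Tq_k=q_k\,(q_k^TXX^Tq_k). \tag{9}$$

So $q_k$ is an eigenvector of $XX^T$, with eigenvalue $\mu_k=q_k^TXX^Tq_k$.

*Step 3: Order.* Let $\Phi$ be any frame of principal directions. By minimality and (5),

$$0\ \ge\ F(Q)-F(\Phi)=\sum_{k=1}^n c_k\big[(\lambda_1+\cdots+\lambda_k)-(\mu_1+\cdots+\mu_k)\big].$$

The $q_k$ are linearly independent, so no eigenvalue occurs among the $\mu_k$ more often than in the decreasing list $\lambda_1,\dots,\lambda_m$. Every bracket is therefore nonnegative, and so every bracket is zero.

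It follows that $\mu_k=\lambda_k$ for all $k$. Thus the $q_k$ are principal directions, and (7) is (3). It also follows that $F(\Phi)=\min\mathcal J$ for every frame $\Phi$ of principal directions. Any pair satisfying (3) has $\mathcal J=F(\Phi)$ for such a frame, and so is a minimizer.

*Step 4: Normalization.* It remains to rewrite (3) when $\lambda_n>0$. From $XX^T\varphi_k=\lambda_k\varphi_k$ we get $X^TX\xi_k=\lambda_k\xi_k$ and $\xi_j^T\xi_k=\delta_{jk}$. Condition (3) reads $a_ks_k^T=\sqrt{\lambda_k}\,\varphi_k\xi_k^T$. This holds exactly when $a_k=t_k\varphi_k$ and $s_k=\sqrt{\lambda_k}\,\xi_k/t_k$ for some $t_k\ne0$. Changing the sign of $\varphi_k$, and with it that of $\xi_k$, if necessary, we may take $t_k>0$. This is (4). ∎
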